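\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{Rigidity of Optimal Private Information Retrieval from Array-Coded and Non-Linear Databases with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) with $t$ colluding servers out of $g$, as the number of files tends to infinity. The storage code is any MDS code of dimension $\kappa$ over any finite alphabet, linear or not. This covers the maximally recoverable locally repairable codes (MR-LRCs) of locality $r$ and dimension $r\kappa$, with local groups acting as servers. Schemes have one round and are otherwise arbitrary. For $\kappa\geq 3$, $t\geq 3$ and $\kappa+t<g$, we prove that the best possible rate $(g-\kappa-t+1)/g$ can be approached if and only if, after each server relabels its symbols, the code is a Reed--Solomon code with coefficients in a module over a finite commutative ring. Thus a download rate forces both an addition and a commutative ring of scalars on the alphabet. For $t=2$ we prove the same for completely reducible additive codes, and we show that the statement is false for $\kappa=2$. We also determine the asymptotic PIR capacity of the MR-LRCs based on linearized Reed--Solomon codes, for all dimensions $k$ and all $t$ with $k+rt\leq gr$. It exceeds the previously known rate whenever $r,k\geq 2$.
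\end{abstract}

\section{Introduction}\label{sec intro}

A private information retrieval (PIR) scheme \cite{chor} lets a user download one of $m$ files from $g$ servers so that no $t$ of them learn which file was requested. Its rate is the size of the file divided by the size of the download. The optimal rate is known for replicated storage \cite{sun-jafar,sun-jafar-colluding}, and for linear MDS storage codes when $t=1$ \cite{banawan}.

For generalized Reed--Solomon (GRS) storage codes of dimension $\kappa$, Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{hollanti} obtained the rate
\begin{equation}\label{eq optimal}
R=\frac{g-\kappa-t+1}{g}
\end{equation}
for every $m$. Their conjectured formula for the capacity fails for two files \cite{conjecture}. Its limit as $m\to\infty$ is (\ref{eq optimal}), which was shown to be optimal for strongly linear schemes and for linear schemes of full support-rank in \cite{holzbaur}; see also \cite{sun-zhang}. If $t=1$ or $\kappa+t=g$, every linear MDS code attains (\ref{eq optimal}) \cite{razan}. In the remaining cases, the scheme of \cite{hollanti} needs two MDS codes whose coordinate-wise product has the least possible dimension, and Mirandola and Z\'emor \cite[Th.~4.2]{mirandola} proved that such codes are GRS codes. This is a limitation of one construction, and it only concerns codes whose symbols are single field elements.

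Practical codes often store a vector on each server. Mart\'inez-Pe\~nas \cite{source} considered maximally recoverable locally repairable codes (MR-LRCs) \cite{blaum,gopalan} of dimension $k$ and locality $r$, with each local group acting as a server. To get around the restriction to GRS codes, he introduced a non-commutative coordinate-wise product. For the MR-LRCs of \cite{universal}, built from linearized Reed--Solomon (LRS) codes \cite{lrs}, it gives the rate
\begin{equation}\label{eq source}
R=\frac{N-k-rt+1}{N},\qquad N=gr,\quad k+rt\leq N.
\end{equation}
This raises two questions. Which storage codes support the optimal rate, once vector symbols, non-commutative algebra, or no algebra at all are allowed? And what is the best rate for LRS-based databases?

In this work, we answer the first question for $\kappa\geq3$, $t\geq3$ and $\kappa+t<g$. We allow every MDS code over every finite alphabet, and every one-round scheme, with non-linear responses, any file size and vanishing error. Theorem \ref{th main} states that the rate (\ref{eq optimal}) can be approached as $m\to\infty$ if and only if the code is a Reed--Solomon code with coefficients in a module over a finite commutative ring, up to a relabelling of the symbols at each server. The hypothesis mentions no operation on the alphabet, so the group and the ring both have to be constructed from the rate. To our knowledge, no earlier work characterizes the optimal array codes or non-linear codes, even for a restricted class of schemes. In the same range, we obtain an explicit test for the optimality of an MR-LRC with $r\mid k$, and the exact list of alphabet sizes for which optimal codes exist.

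Theorem \ref{th lrs} answers the second question, as $m\to\infty$, whenever $k+rt\leq N$. Each server of an LRS-based database can convert its data locally into $r$ Reed--Solomon symbols. If $r\mid k$, the capacity is therefore $(N-k-rt+r)/N$. If $r\nmid k$, two dimensions occur, and we prove that retrieving the two parts separately is optimal. The capacity exceeds (\ref{eq source}) whenever $r,k\geq2$.

For $t=2$ (still with $\kappa\geq3$ and $\kappa+t<g$) our result is partial. It covers additive codes, and it gives the full characterization when they are completely reducible (Theorem \ref{th two}). For $\kappa=2$ the characterization is false, as we show by an example in characteristic two.

The proof of Theorem \ref{th main} runs the same queries on two databases that coincide at one server. This is an instance of the copy technique of Zhang and Yeung \cite{zhang-yeung}. Privacy then yields exact closure conditions on the code. Some are of the kind that characterizes groups in the theory of nets \cite{aczel}. The others are a non-commutative form of Steiner's description of a conic, and lead to the Cauchy matrices of Roth and Seroussi \cite{roth}. Conics play a comparable role in Manners' work on six linear forms in three variables \cite{manners}.

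Section \ref{sec model} fixes the model, and Section \ref{sec tools} develops the information-theoretic tools. Section \ref{sec main} contains the characterization and Section \ref{sec lrs} treats LRS-based databases. Section \ref{sec further} discusses the remaining parameters.

\section{PIR from MDS and MR-LRC databases}\label{sec model}

We write $[g]=\{1,\ldots,g\}$ and $J^c=[g]\setminus J$. The restriction of a tuple $w$ to a set $K$ is $w_K$.

\begin{definition}[\textbf{MDS codes}]
Let $\Sigma_1,\ldots,\Sigma_g$ be sets of size $\nu\geq2$. A set $\C\subseteq\Sigma_1\times\cdots\times\Sigma_g$ is a $(g,\kappa)$ \emph{MDS code} if its projection onto any $\kappa$ coordinates is bijective. It is \emph{additive} if the $\Sigma_j$ are abelian groups and $\C$ is a subgroup. Two codes are \emph{equivalent} if they correspond under bijections of the alphabets, one for each coordinate. Additive codes are \emph{isomorphic} if these can be chosen to be group isomorphisms.
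\end{definition}

An MR-LRC \cite{blaum,gopalan} is a linear code of dimension $k$ whose coordinates form $g$ local groups of size $r+\delta-1$ and distance at least $\delta$, such that keeping any $r$ coordinates in each group leaves an MDS code. As in \cite{source}, server $j$ stores the $j$th group, so $\Sigma_j$ is the $j$th local code. If $k=r\kappa$, we obtain an additive $(g,\kappa)$ MDS code.

\begin{definition}[\textbf{PIR schemes}]\label{def pir}
Let $\C$ be any finite code of length $g$. The encoded files $X^1,\ldots,X^m$ are independent and uniform in $\C^b$, where $b$ is the \emph{folding parameter}. Server $j$ stores the tuple $X_j$ of all $j$th symbols. The user's state $Q$ is a discrete random variable, independent of the files. It contains an index $\theta$, uniform in $[m]$, and queries $Q_1,\ldots,Q_g$. Server $j$ returns a function $A_j$ of $(Q_j,X_j)$. We require that $Q_T$ be independent of $\theta$ whenever $|T|\leq t$. Put $W=X^\theta$, $A=(A_1,\ldots,A_g)$ and $h_j=H(A_j\mid Q_j)$. The \emph{rate} is $b\log|\C|/\sum_jh_j$.

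The \emph{asymptotic capacity} $R_\infty(\C,t)$ is the supremum of the limit rates of sequences of schemes with $m\to\infty$ and $H(W\mid A,Q)=o(b)$.
\end{definition}

Here $o(b)$ denotes a quantity whose ratio to $b$ tends to $0$, and $b$ may vary arbitrarily along the sequence. By Fano's inequality, schemes with vanishing error are included. Randomness at the servers does not help, since it can be appended to the queries. A diagonal argument shows that the supremum is attained by some sequence. Equivalent codes have the same capacity. Throughout, we set
$$c=g-\kappa-t+1.$$

\begin{definition}[\textbf{Reed--Solomon codes}]\label{def rs}
Let $\Lambda$ be a finite commutative ring and $U$ a finite $\Lambda$-module. Let $p_1,\ldots,p_g\in\Lambda^2$ be such that the determinants $[p_i,p_j]$ are units for $i\neq j$. The \emph{Reed--Solomon (RS) code} $\RS_\kappa(U)$ consists of the vectors $(f(p_1),\ldots,f(p_g))$, where $f$ is a form of degree $\kappa-1$ in two variables with coefficients in $U$.
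\end{definition}

For every $\kappa$-set $I$, Lagrange interpolation gives
\begin{equation}\label{eq lagrange}
f(p_j)=\sum_{a\in I}\Big(\prod_{e\in I\setminus\{a\}}\frac{[p_j,p_e]}{[p_a,p_e]}\Big)f(p_a).
\end{equation}
Thus RS codes are MDS. After multiplying the coordinates by units, the coefficient in (\ref{eq lagrange}) becomes $[p_j,p_a]^{-1}$ for $j\notin I$. A direct sum of RS codes of the same length and dimension is an RS code over the product ring. The scheme of \cite{hollanti} applies without change.

\begin{proposition}[\textbf{\cite{hollanti}}]\label{prop scheme}
If $c\geq1$, then $\RS_\kappa(U)$ has a zero-error scheme of rate $c/g$ for every $m$.
\end{proposition}
\begin{proof}
Take $b=c$ and run $\kappa$ iterations in parallel. In iteration $u$, choose an independent uniform word $d^{\ell,v}\in\RS_t(\Lambda)$ for row $v$ of file $\ell$. Add $1$ to coordinate $u+v-1$ of $d^{\theta,v}$, for each $v\in[c]$. Server $j$ receives the $j$th coordinates and returns $\sum_{\ell,v}d_j^{\ell,v}X_j^{\ell,v}\in U$. Any $t$ queries are uniform, whatever $\theta$ is. The responses form a word of $\RS_{g-c}(U)$ plus $c$ symbols of $W$ in known positions, so these symbols can be recovered. In total we obtain $\kappa$ different coordinates of each row of $W$, from $\kappa g$ downloaded symbols.
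\end{proof}

\section{Blindness and glued databases}\label{sec tools}

In this section, we turn the optimality of a sequence of schemes into exact conditions on the code. Fix a sequence as in Definition \ref{def pir} with positive limit rate, so that $h_j=O(b)$.

\subsection{Definition and basic properties}

Let $\Omega$ be a fixed finite set. Let $Z^1,\ldots,Z^m$ be independent, uniform in $\Omega^b$ and independent of $Q$, and put $Z=Z^\theta$. Then $Z$ is uniform and independent of $Q$. The basic case is $\Omega=\C$ and $Z=W$. All relations below are equivalence relations. For a relation $\cP$ on $\Omega$, let $\cP(Z)$ be the list of the classes of the $b$ entries of $Z$.

\begin{definition}[\textbf{Blindness}]
A random variable $O$ is \emph{blind} to $\cP$ if $I(Z;O\mid\cP(Z),Q)=o(b)$.
\end{definition}

Blindness passes to functions of $O$ and to finer relations. It also passes to joins, by a tensorization argument of a standard type (compare \cite{caputo}).

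\begin{lemma}\label{lemma join}
If $O$ is blind to $\cP_1$ and $\cP_2$, then it is blind to the relation $\cP$ that they generate.
\end{lemma}
\begin{proof}
Absorbing $Q$ into $O$, it suffices to find $\lambda$, depending only on $\Omega$, such that
\begin{equation}\label{eq join}
I(Z;O\mid\cP(Z))\leq\lambda\sum_{n=1}^2I(Z;O\mid\cP_n(Z))
\end{equation}
for all $b$ and $O$. Let $\mathbb{E}$ be the average over $\Omega$ and $\mathbb{E}_\cP$ the average over each class. For $f:\Omega\to[0,\infty)$, put
$$\Ent_\cP(f)=\mathbb{E}\big[f\log(f/\mathbb{E}_\cP f)\big],\qquad\Var_\cP(f)=\mathbb{E}\big[(\sqrt f-\mathbb{E}_\cP\sqrt f)^2\big].$$
These agree up to constant factors, for every relation. Indeed, by homogeneity it suffices to consider one class on which $f$ has mean $1$. On this compact simplex both functions are continuous, vanish only at $f=1$, and are comparable to $\mathbb{E}(f-1)^2$ near that point. Next, $\Var_\cP$ and $\Var_{\cP_1}+\Var_{\cP_2}$ are positive semidefinite quadratic forms in $\sqrt f$ with the same kernel. Hence $\Ent_\cP\leq\lambda(\Ent_{\cP_1}+\Ent_{\cP_2})$ for some $\lambda$. Taking $f(z)=\Pr(O=o\mid Z=z)$ and summing over $o$ gives (\ref{eq join}) for $b=1$.

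For general $b$, independence of the entries $Z_v$ gives, for every relation,
$$I(Z;O\mid\cP(Z))=\sum_{v=1}^bI\big(Z_v;O,Z_{<v},\cP(Z_{>v})\mid\cP(Z_v)\big).$$
Apply the case $b=1$ to each term. In the resulting term conditioned on $\cP_n(Z_v)$, replace $\cP(Z_{>v})$ by $\cP_n(Z_{>v})$, which determines it. Summing over $v$ gives (\ref{eq join}).
\end{proof}

Privacy enters only through the next lemma, which adapts the induction over files in \cite{sun-jafar,sun-jafar-colluding}.

\begin{lemma}\label{lemma privacy}
Let $\pi_1,\ldots,\pi_g$ be maps defined on $\Omega$. Let $O_j$ be a function of $Q_j$ and $(\pi_j(Z^\ell))_{\ell\in[m]}$, with $H(O_j\mid Q_j)=O(b)$. For $|T|\leq t$, let $\cP_T$ relate two elements of $\Omega$ if $\pi_j$ agrees on them for all $j\notin T$. Then $O=(O_1,\ldots,O_g)$ is blind to $\cP_T$.
\end{lemma}
\begin{proof}
Put $Y=(\cP_T(Z^\ell))_{\ell\in[m]}$. For each $\ell$,
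\begin{align*}
I(Z^\ell;O\mid\cP_T(Z^\ell),Q,\theta=\ell)&\leq I(Z^\ell;O\mid Y,Z^{<\ell},Q,\theta=\ell)\\
&=I(Z^\ell;O_T\mid Y,Z^{<\ell},Q_T).
\end{align*}
The inequality holds because the other files are independent of $(Z^\ell,Q)$. For the equality, note that $(Y,Q)$ determines $O_{T^c}$, that $O_T$ depends on $Q$ only through $Q_T$, and that $Q_T$ is independent of $\theta$. By the chain rule, the average over $\ell$ is at most $H(O_T\mid Q_T)/m=o(b)$.
\end{proof}

\subsection{The upper bound and its case of equality}

We need the bound (\ref{eq optimal}) for arbitrary schemes, together with a consequence of equality.

\begin{proposition}\label{prop bound}
Let $\C$ be a $(g,\kappa)$ MDS code with $c\geq1$. For every $c$-set $B$,
\begin{equation}\label{eq blind}
I(W;A_{B^c}\mid Q)=o(b).
\end{equation}
The limit rate is at most $c/g$. If it equals $c/g$, then for every $c$-set $B$,
\begin{equation}\label{eq tight}
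H(A_B\mid A_{B^c},W,Q)=o(b).
\end{equation}
\end{proposition}
\begin{proof}
The set $B^c$ has size $\kappa+t-1$. Let $K\subseteq B^c$ have size $\kappa-1$. Apply Lemma \ref{lemma privacy} with $T=B^c\setminus K$, with $\pi_j(w)=w_j$ and $O_j=A_j$ for $j\notin B$, and with $\pi_j$ and $O_j$ constant for $j\in B$. It shows that $A_{B^c}$ is blind to agreement on $K$. Any two codewords are connected by changing one symbol at a time in a fixed $\kappa$-subset of $B^c$. So Lemma \ref{lemma join} gives (\ref{eq blind}).

Since $I(W;A\mid Q)=b\log|\C|-o(b)$, we deduce that
$$0\leq H(A_B\mid A_{B^c},W,Q)\leq\sum_{j\in B}h_j-b\log|\C|+o(b).$$
Averaging over $B$ gives the other two claims.
\end{proof}

For the rest of this section, $\C$ is MDS and the limit rate is $c/g$. For $|J|\leq c$, let $\sim_J$ be the coarsest relation on $\C$ to which $A_{J^c}$ is blind. It exists by Lemma \ref{lemma join}.

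\begin{lemma}\label{lemma meet}
The relation $\sim_\varnothing$ is equality. If $J\subseteq B$ and $|B|=c$, then $\sim_J$ is the intersection of the relations $\sim_{B\setminus\{j\}}$ for $j\in B\setminus J$.
\end{lemma}
\begin{proof}
If $A$ is blind to $\cP$, then $H(W\mid\cP(W))=o(b)$. This entropy is a constant multiple of $b$, so it vanishes and $\cP$ is equality. Next, by (\ref{eq blind}) and (\ref{eq tight}),
\begin{equation}\label{eq criterion}
I(W;A_{J^c}\mid\cP(W),Q)=H(A_{B\setminus J}\mid A_{B^c},\cP(W),Q)+o(b).
\end{equation}
The right side is $o(b)$ if and only if this holds for each single $A_j$ with $j\in B\setminus J$.
\end{proof}

\subsection{Two databases that share a server}

Let $i\in[g]$, let $K$ be a $(\kappa-1)$-set not containing $i$, and let $u\in\Sigma_i$. The \emph{step} $(K,u)$ \emph{at} $i$ sends a codeword $w$ to the unique codeword that agrees with $w$ on $K$ and has symbol $u$ at $i$. The following is our main tool.

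\begin{lemma}\label{lemma transfer}
Let $J',J''$ be $(c-1)$-sets not containing $i$, and put $S'=(J'\cup\{i\})^c$ and $S''=(J''\cup\{i\})^c$. Let $T_1,\ldots,T_n\subseteq S'\cap S''$ have size $t$, let $u_1,\ldots,u_n\in\Sigma_i$, and let $w',w''\in\C$ satisfy $w'_i=w''_i$. Obtain $\tilde w'$ from $w'$ by the successive steps $(S'\setminus T_l,u_l)$ at $i$, and $\tilde w''$ from $w''$ by the steps $(S''\setminus T_l,u_l)$. Then
$$w'\sim_{J'}\tilde w'\quad\Longleftrightarrow\quad w''\sim_{J''}\tilde w''.$$
\end{lemma}
\begin{proof}
Take $\Omega=\{(v',v'')\in\C^2\mid v'_i=v''_i\}$. The two components of $(Z^\ell)_\ell$ are databases $X'$ and $X''$, each distributed as in Definition \ref{def pir}. Write $Z=(W',W'')$, and let $A'$ and $A''$ be their responses to the same queries. Since $X'_i=X''_i$, we have $A'_i=A''_i$.

Let $O=(A'_{S'},A''_{S''})$. Let $\pi_j$ record $v'_j$ if $j\in S'$, and also $v''_j$ if $j\in S''$. By Lemmas \ref{lemma join} and \ref{lemma privacy}, $O$ is blind to the relation $\cP$ generated by $\cP_{T_1},\ldots,\cP_{T_n}$. This relation connects $(w',w'')$ to $(\tilde w',\tilde w'')$.

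Let $\mathcal G$ relate two pairs if they are related by $\cP$ and their second components are related by $\sim_{J''}$. Then
$$I(Z;O,A''_i\mid\mathcal G(Z),Q)\leq I(Z;O\mid\mathcal G(Z),Q)+H(A''_i\mid O,\mathcal G(Z),Q).$$
The first term is $o(b)$ because $\mathcal G$ refines $\cP$. The second is $o(b)$ by (\ref{eq criterion}) for $X''$, with $J=J''$ and $B=J''\cup\{i\}$. Therefore $(A'_{S'},A'_i)$ is blind to $\mathcal G$.

It is also blind to equality of first components, because $A'$ and $Z$ are independent given $(W',Q)$. The relation generated by these two is the pullback of a relation $\mathcal R$ on the first component. By Lemma \ref{lemma join}, $I(W';A'_{S'},A'_i\mid\mathcal R(W'),Q)=o(b)$, so $\mathcal R$ refines $\sim_{J'}$. If $w''\sim_{J''}\tilde w''$, then $\mathcal R$ relates $w'$ and $\tilde w'$. This proves one implication, and the other is symmetric.
\end{proof}

We abbreviate $\sim_{\{a\}}$ to $\sim_a$.

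\begin{corollary}\label{cor rules}
Let $\kappa\geq3$, $t\geq3$ and $c\geq2$. Let $w',w''\in\C$ satisfy $w'_i=w''_i$.
\begin{enumerate}
\item[(R0)] If $a\neq a'$, the intersection of $\sim_a$ and $\sim_{a'}$ is equality.
\item[(R1)] Let $D$ be a $(\kappa+2)$-set containing $i$. A sequence of steps at $i$ whose sets lie in $D$ returns $w'$ to itself if and only if it returns $w''$ to itself.
\item[(R2)] Let $|L_0|=\kappa-3$, and let $i,a,e$ be distinct elements of a $6$-set $F$ disjoint from $L_0$. Let $x_1,\ldots,x_n\in F\setminus\{i,a,e\}$. Obtain $\tilde w'$ from $w'$ by steps $(L_0\cup\{e,x_l\},u_l)$ at $i$, and $\tilde w''$ from $w''$ by the steps $(L_0\cup\{a,x_l\},u_l)$. Then $w'\sim_a\tilde w'$ if and only if $w''\sim_e\tilde w''$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (R0), apply Lemma \ref{lemma meet} with $B\supseteq\{a,a'\}$.

For (R1), note that $|D^c|=c+t-3\geq c$, and choose a $c$-set $B\subseteq D^c$. Apply Lemma \ref{lemma transfer} with $J'=J''=B\setminus\{j\}$ for each $j\in B$, and then Lemma \ref{lemma meet} with $J=\varnothing$.

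For (R2), there are $c+t-4\geq c-1$ servers outside $L_0\cup F$. Choose a $(c-1)$-set $J^*$ among them. For each $j\in J^*$, put $J_0=J^*\setminus\{j\}$ and apply Lemma \ref{lemma transfer} with
$$J'=J_0\cup\{a\},\qquad J''=J_0\cup\{e\},\qquad T_l=(J_0\cup L_0\cup\{i,a,e,x_l\})^c.$$
Conclude by Lemma \ref{lemma meet} for $B=J^*\cup\{a\}$ and $B=J^*\cup\{e\}$.
\end{proof}

\section{Characterization of the optimal storage codes}\label{sec main}

We now show that a $(g,\kappa)$ MDS code with $\kappa\geq3$ and $g\geq\kappa+3$ that has relations satisfying (R0)--(R2) is equivalent to an RS code. No further information theory is needed.

\subsection{First step: The group structure}

Assume (R0)--(R2). For a $(\kappa+2)$-set $D$, let $\Gamma$ be the group of permutations of $\C$ that preserve agreement at $j$, for each $j\in D$. It acts on $\Sigma_j$ for each $j\in D$. Let $\Gamma_j$ be the kernel of this action, which is a normal subgroup.

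\begin{lemma}\label{lemma gamma}
If $i\in D$ and $w'_i=w''_i$, then exactly one $\gamma\in\Gamma_i$ sends $w'$ to $w''$.
\end{lemma}
\begin{proof}
Consider the steps at $i$ whose sets lie in $D$. Changing one symbol in a $\kappa$-set $I\subseteq D\setminus\{i\}$ is such a step, so these steps connect all codewords. Elements of $\Gamma_i$ commute with them, which gives uniqueness.

For existence, set $\gamma(\sigma w')=\sigma w''$ for each sequence $\sigma$ of steps. Suppose that $\sigma w'=\tau w'$. Let $\bar\tau$ retrace $\tau$ backwards, restoring the earlier symbols at $i$. Then $\bar\tau\sigma w'=w'$, so (R1) gives $\bar\tau\sigma w''=w''=\bar\tau\tau w''$. A step is injective on the codewords with a given $i$th symbol, hence $\sigma w''=\tau w''$. Thus $\gamma$ is well defined, and exchanging $w'$ and $w''$ gives its inverse. It fixes $i$th symbols and commutes with steps. Two codewords that agree at $j\in D\setminus\{i\}$ are connected by steps whose sets contain $j$ (take $j\in I$), so their images agree at $j$.
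\end{proof}

Let $|L|=\kappa-2$. A \emph{plane over} $L$ is the set of the $\nu^2$ codewords with prescribed symbols on $L$. For distinct $x,y\notin L$, an \emph{$(x,y)$-rectangle} consists of codewords $w^0,w^1,w^2,w^3$ in one such plane with
$$w^0_x=w^1_x,\qquad w^1_y=w^2_y,\qquad w^2_x=w^3_x,\qquad w^3_y=w^0_y.$$

\begin{lemma}\label{lemma rectangle}
For $i\notin L$, there is a regular abelian permutation group $G_{i,L}$ on $\Sigma_i$ with the following properties, for all distinct $x,y\notin L\cup\{i\}$.
\begin{enumerate}
\item For every $(x,y)$-rectangle over $L$, the element sending $w^0_i$ to $w^1_i$ sends $w^3_i$ to $w^2_i$.
\item For every $D\supseteq L\cup\{i,x\}$, the stabilizer in $\Gamma_x$ of any plane over $L$ acts on $\Sigma_i$ as $G_{i,L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $D=L\cup\{i,x,y,z\}$ and a plane $\Pi$ over $L$. An element of $\Gamma$ that maps one word of $\Pi$ into $\Pi$ stabilizes $\Pi$. By Lemma \ref{lemma gamma}, the stabilizer $\Gamma_x^\Pi$ therefore acts regularly on the words of $\Pi$ with a given symbol at $x$, and hence on $\Sigma_i$.

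The groups $\Gamma_x^\Pi$ and $\Gamma_y^\Pi$ normalize each other. An element of both fixes $\Pi$ pointwise, so it is trivial by Lemma \ref{lemma gamma}. Hence they commute. Thus $\Gamma_x^\Pi,\Gamma_y^\Pi,\Gamma_z^\Pi$ induce three pairwise commuting regular groups on $\Sigma_i$. The centralizer of a regular group is regular, so any two of them equal the centralizer of the third. They are therefore one abelian group $G$.

Given a rectangle in $\Pi$, let $\gamma\in\Gamma_x^\Pi$ send $w^0$ to $w^1$. Then $\gamma(w^3)$ agrees with $w^2$ at $x$ and at $y$, so it equals $w^2$. This is Item 1 for $G$. The symbols $w^0_i,w^1_i,w^3_i$ can be prescribed freely. So $G$ is determined by the set of quadruples of $i$th symbols of the $(x,y)$-rectangles in $\Pi$. This set does not depend on $\Pi$, by (R1), and it does not involve $z$. By symmetry we may replace $x,y,z$ one at a time, so $G$ depends only on $i$ and $L$.
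\end{proof}

\begin{lemma}\label{lemma independent}
The group $G_{i,L}$ does not depend on $L$.
\end{lemma}
\begin{proof}
Fix a $(\kappa-3)$-set $L_0$ not containing $i$, and write $G_a=G_{i,L_0\cup\{a\}}$. It suffices to show that $G_a=G_e$ for distinct $a,e\notin L_0\cup\{i\}$. Choose three further servers $a',x,y$ and a codeword $w$, and take $D=L_0\cup\{i,x,a,a',e\}$.

Let $\mathcal H$ consist of those $\gamma\in\Gamma_x$ for which $\gamma(w)$ agrees with $w$ on $L_0$. It has order $\nu^2$ by Lemma \ref{lemma gamma}. Its subgroups $\mathcal H_a,\mathcal H_{a'},\mathcal H_e$, fixing $w_a,w_{a'},w_e$ respectively, have order $\nu$ and pairwise trivial intersections. So $\mathcal H=\mathcal H_e\mathcal H_{a'}$, and Lemma \ref{lemma rectangle} gives $G_a\subseteq G_eG_{a'}$.

Make $\Sigma_i$ an abelian group whose translations are $G_e$. Given $\alpha\in G_a$, we have just found $\alpha'\in G_{a'}$ that differs from $\alpha$ by a constant. Put $v=w_i$ and let $u\in\Sigma_i$. Apply to $w$ the four steps
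$$(L_0\cup\{e,x\},\alpha(v)),\quad(L_0\cup\{e,y\},\alpha(u)),\quad(L_0\cup\{e,x\},u),\quad(L_0\cup\{e,y\},v)$$
at $i$, and call the result $\tilde w$. With $a$ in place of $e$, these steps trace a rectangle and return to $w$, by Lemma \ref{lemma rectangle}. Hence $w\sim_a\tilde w$ by (R2).

On the plane through $w$ over $L_0\cup\{e\}$, Lemma \ref{lemma rectangle} shows that the $i$th symbol is the sum of a bijective function of the symbol at $x$ and a bijective function $\psi$ of the symbol at $y$. Only the first and third steps change the latter symbol. Therefore
\begin{equation}\label{eq displacement}
\psi(\tilde w_y)-\psi(w_y)=\alpha(v)-v+u-\alpha(u).
\end{equation}
Together with $\tilde w_i=v$, this determines $\tilde w$. Replacing $\alpha$ by $\alpha'$ does not change (\ref{eq displacement}), so the same argument gives $w\sim_{a'}\tilde w$. By (R0), $\tilde w=w$. Then (\ref{eq displacement}) vanishes for all $u$, so $\alpha\in G_e$. Both groups have order $\nu$, hence they are equal.
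\end{proof}

\begin{proposition}\label{prop additive}
There are abelian group structures on the alphabets for which $\C$ is additive.
\end{proposition}
\begin{proof}
Fix a codeword. Make $\Sigma_j$ an abelian group with translations $G_{j,L}$ and with the $j$th symbol of this codeword as zero. Let $|I|=\kappa$ and $j\notin I$. By Lemmas \ref{lemma rectangle} and \ref{lemma independent}, all mixed second differences of the map $w_I\mapsto w_j$ vanish. Hence
\begin{equation}\label{eq systematic}
w_j=\sum_{a\in I}P_{ja}(w_a)
\end{equation}
for bijections $P_{ja}:\Sigma_a\to\Sigma_j$ that fix zero. Let $a,e\in I$ be distinct. On the codewords vanishing on $I\setminus\{a,e\}$, the values $u=w_j$ and $v=-P_{je}(w_e)$ are arbitrary, and $w_a=P_{ja}^{-1}(u+v)$. By (\ref{eq systematic}) for the set $(I\setminus\{a\})\cup\{j\}$, this is a function of $u$ plus a function of $v$. Thus $P_{ja}^{-1}$ is a homomorphism.
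\end{proof}

\subsection{Second step: Cauchy sets and commutativity}\label{subsec cauchy}

In this subsection, $\C$ is any additive MDS code. We write $\C[K]$ for the subgroup of words vanishing on $K$, and $\Phi_{aj}=P_{ja}^{-1}$ with $P_{ja}$ as in (\ref{eq systematic}). Given $a\in I$ and $j\notin I$, we can identify all alphabets with $U=\Sigma_a$ so that $P_{la}=P_{je}=1$ for all $l\notin I$ and $e\in I$. We call this the \emph{normalization at} $(a,j)$. It replaces $\Phi_{el}$ by $1+E_{el}$, where
\begin{equation}\label{eq normal}
E_{el}=\Phi_{aj}\Phi_{ej}^{-1}\Phi_{el}\Phi_{al}^{-1}-1.
\end{equation}
By the MDS property, $E_{el}$ is invertible for $e\neq a$ and $l\neq j$. An isomorphism of codes conjugates all the $E_{el}$ simultaneously. So they commute if $\C$ is isomorphic to an RS code.

A \emph{subcode} will mean a subgroup $M\subseteq\C$ whose projections $M_j$ satisfy $|M|=|M_j|^\kappa$ for all $j$. Equivalently, $M=\{w\in\C\mid w_a\in M_a\text{ for }a\in I\}$ for subgroups with $P_{ja}M_a=M_j$. After normalization, subcodes correspond to the subgroups of $U$ invariant under all $E_{el}$. Hence sums and intersections of subcodes are subcodes. Both $M$ and $\C/M$ are MDS codes or zero, with alphabets $M_j$ and $\Sigma_j/M_j$.

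\begin{definition}[\textbf{Cauchy sets}]
Let $(g,\kappa)=(6,3)$ and $|I|=3$. For $j\notin I$, put $Y_j=\{(\Phi_{aj}u)_{a\in I}\mid u\in\Sigma_j\}$. We call $I$ \emph{Cauchy} if $Y=\sum_{j\notin I}Y_j$ has order $\nu^2$.
\end{definition}

Say $I=\{1,2,3\}$. For $j\neq l$, the sum $Y_j+Y_l$ is direct and projects bijectively onto any two coordinates. Indeed, if $\Phi_{aj}u=\Phi_{al}u'$ for $a=1,2$, then the codeword with $w_I=(\Phi_{1j}u,-\Phi_{2j}u,0)$ vanishes at $3,j,l$, so $u=u'=0$. Consequently, with
$$\Delta=\{z\in\Sigma_3\mid(0,0,z)\in Y\},$$
the set $I$ is Cauchy for $\C/M$ if and only if $\Delta\subseteq M_3$. We denote by $M^I$ the smallest subcode with this property. For an RS code every $3$-set is Cauchy, since after rescaling $\Phi_{aj}=[p_j,p_a]$, and $Y$ lies in an image of $U^2$. Conversely, four Cauchy sets suffice.

\begin{lemma}\label{lemma four}
Let $(g,\kappa)=(6,3)$. Suppose that $\{1,2,3\}$ is Cauchy, and so are at least two of the sets $\{j,2,3\}$ and at least one of the sets $\{1,j,3\}$, where $j\in\{4,5,6\}$. Then $\C$ is isomorphic to an RS code.
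\end{lemma}
\begin{proof}
We have $Y=Y_4\oplus Y_5$, and $Y_6$ meets both summands trivially. So we may identify all alphabets with a group $U$ in such a way that
$$\Phi_{a4}=1,\qquad\Phi_{a5}=\xi_a,\qquad\Phi_{a6}=\xi_a-1\qquad(a=1,2,3).$$
The endomorphisms $\xi_a$, $\xi_a-1$ and $\xi_a-\xi_e$ ($a\neq e$) are invertible, the last because $Y$ projects bijectively onto the coordinates $a,e$.

Let $\{a,e,e'\}=\{1,2,3\}$ and normalize at $(a,j)$. The group $Y$ is then generated by the vectors $(u,u,u)$ and $(0,E_{el}u,E_{e'l}u)$. So the Cauchy condition says that
\begin{equation}\label{eq cauchy}
E_{e'l}E_{el}^{-1}\text{ is the same for both }l\in\{4,5,6\}\setminus\{j\}.
\end{equation}
Now solve $w_j=w_a+w_e+w_{e'}$ for $w_a$, and change the signs of $w_e$ and $w_{e'}$. This gives a normalized form for the set $\{j,e,e'\}$, in which $P_{le}$ becomes $1-P_{le}$. Hence $E_{el}$ becomes $(1-P_{le})^{-1}-1=E_{el}^{-1}$, and likewise for $e'$. Thus $\{j,e,e'\}$ is Cauchy if and only if $E_{e'l}^{-1}E_{el}$ is the same for both $l$.

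Put $\mu_4(\xi)=\xi$, $\mu_5(\xi)=\xi^{-1}$ and $\mu_6(\xi)=(\xi-1)^{-1}$. For $l\neq j$, the map $\Phi_{ej}^{-1}\Phi_{el}$ equals $\pm\mu_j(\xi_e)$ plus an integer, where the sign and the integer depend only on $j$ and $l$. By (\ref{eq normal}),
$$E_{e'l}^{-1}E_{el}=\Phi_{al}\,\Xi\,\Phi_{al}^{-1},\qquad\Xi=\big(\mu_j(\xi_{e'})-\mu_j(\xi_a)\big)^{-1}\big(\mu_j(\xi_e)-\mu_j(\xi_a)\big).$$
This is the same for both values $l,l'$ exactly when $\Xi$ commutes with $\Phi_{al}^{-1}\Phi_{al'}$, that is, with $\xi_a$. Put $\eta_e=(\xi_e-\xi_a)^{-1}$, $\varepsilon_4=0$, $\varepsilon_5=\xi_a^{-1}$ and $\varepsilon_6=(\xi_a-1)^{-1}$. Then
$$\big(\mu_j(\xi_e)-\mu_j(\xi_a)\big)^{-1}=\pm\Phi_{aj}(\eta_e+\varepsilon_j)\Phi_{aj},$$
with a sign depending only on $j$. For $j=5$, this is the identity $(\xi_e^{-1}-\xi_a^{-1})^{-1}=-\xi_a\eta_e\xi_e$ combined with $\eta_e\xi_e=1+\eta_e\xi_a$, and for $j=6$ we replace each $\xi$ by $\xi-1$. We conclude that
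\begin{equation}\label{eq pivot}
\{j,e,e'\}\text{ is Cauchy}\quad\Longleftrightarrow\quad(\eta_{e'}+\varepsilon_j)(\eta_e+\varepsilon_j)^{-1}\text{ commutes with }\xi_a.
\end{equation}

Take $(a,e,e')=(1,2,3)$. The map $\eta_3-\eta_2=\eta_3(\xi_2-\xi_3)\eta_2$ is invertible. Subtracting $1$ in (\ref{eq pivot}) and inverting, we see that $(\eta_2+\varepsilon_j)(\eta_3-\eta_2)^{-1}$ commutes with $\xi_1$ for two values of $j$. The difference of the two $\varepsilon_j$ is invertible and commutes with $\xi_1$. Hence $\eta_3-\eta_2$ commutes with $\xi_1$, and then so do $\eta_2$ and $\eta_3$. Thus $\xi_1$ commutes with $\xi_2$ and $\xi_3$.

Now take $(a,e,e')=(2,1,3)$. Since $\eta_1+\varepsilon_j$ commutes with $\xi_2$, (\ref{eq pivot}) shows that $\eta_3$ does, and hence so does $\xi_3$. The $\xi_a$ therefore generate a finite commutative ring, in which every invertible endomorphism is a unit. Up to sign, $\Phi_{aj}=[p_j,p_a]$ for $p_a=(\xi_a,1)$, $p_4=(1,0)$, $p_5=(0,1)$ and $p_6=(1,1)$. The lemma follows from (\ref{eq lagrange}).
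\end{proof}

We return to general $\kappa\geq3$ and $g\geq\kappa+3$. Let $L_0$ and $F$ be disjoint sets of sizes $\kappa-3$ and $6$. The restriction of $\C[L_0]$ to $F$ is an additive $(6,3)$ MDS code. We call it a \emph{section on} $F$ and identify it with $\C[L_0]$.

\begin{lemma}\label{lemma global}
Take $I=[\kappa]$ and normalize at $(1,\kappa+1)$. The following are equivalent.
\begin{enumerate}
\item $\C$ is isomorphic to an RS code.
\item Every section on a set containing $\{1,2,\kappa+1\}$ or $\{1,\kappa+1,\kappa+2\}$ is isomorphic to an RS code.
\item The maps $E_{aj}$ commute, and $E_{aj}=E_{a,\kappa+2}E_{2,\kappa+2}^{-1}E_{2j}$ for all $a\leq\kappa<j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maps (\ref{eq systematic}) of a section are among those of $\C$ for a $\kappa$-set containing $L_0$. So Item 1 implies Item 2 by (\ref{eq lagrange}).

Put $y_j=E_{2j}$ and $s_a=E_{a,\kappa+2}y_{\kappa+2}^{-1}$, and assume Item 2. We use sections with $L_0\subseteq I$. Those on $\{1,2,a,\kappa+1,j,l\}$ show that $E_{aj}=s_ay_j$, by (\ref{eq cauchy}), and that the $y_j$ commute with each other and with the $s_a$. Those on $\{1,a,e,\kappa+1,\kappa+2,\kappa+3\}$ show that $s_ay_{\kappa+2}$ and $s_ey_{\kappa+2}$ commute, hence so do $s_a$ and $s_e$. This gives Item 3.

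Under Item 3, $\Phi_{aj}=1+s_ay_j=[p_a,p_j]$ for $p_a=(1,-s_a)$ and $p_j=(y_j,1)$, over the commutative ring generated by the $E_{aj}$. The $2\times2$ minors of $(P_{ja})$ are unit multiples of $(s_a-s_e)(y_j-y_l)$, and they are invertible by the MDS property. So all determinants in Definition \ref{def rs} are units, and Item 1 follows.
\end{proof}

\subsection{Third step: Every section is Reed--Solomon}

For an additive code with relations $\sim_J$, define the subgroups
$$V_J=\{v\in\C\mid w\sim_Jw+v\text{ for all }w\in\C\},\qquad V_a=V_{\{a\}}.$$
Fix a section, and intersect these subgroups with it. Let $i,a,e$ be distinct coordinates of the section, and let $x$ range over the other three. Let $\iota_{e,x}(u)$ be the word of the section that vanishes at $e$ and $x$ and has symbol $u$ at $i$. Adding such a word is a step at $i$. So (R2), applied with $w'=w''$ arbitrary, gives
\begin{equation}\label{eq transfer}
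\sum_x\iota_{e,x}(u_x)\in V_a\quad\Longleftrightarrow\quad\sum_x\iota_{a,x}(u_x)\in V_e\qquad\text{for all }u_x\in\Sigma_i.
\end{equation}

\begin{lemma}\label{lemma defect}
Let $\C$ be an additive $(6,3)$ MDS code with subgroups $V_1,\ldots,V_6$ satisfying (\ref{eq transfer}) for all distinct $i,a,e$. Then $M^I\cap\C[I\setminus\{a\}]\subseteq V_a$ whenever $a\in I$.
\end{lemma}
\begin{proof}
Let $I=\{1,2,3\}$, and let $U_a$ be the group of $a$th symbols of $V_a\cap\C[I\setminus\{a\}]$. Apply (\ref{eq transfer}) with $a,e\in I$ and $i=j\notin I$, keeping only the term with $x\in I$. It gives $P_{ja}U_a=P_{je}U_e$. So the $U_a$ are the projections of a subcode $M$.

Next take $(i,a,e)=(1,2,3)$ and $u_j=\Phi_{1j}v_j$ for $j=4,5,6$. Put $z_n=\sum_j\Phi_{nj}v_j$, so that $(z_1,z_2,z_3)$ is a general element of $Y$. The two words in (\ref{eq transfer}) restrict on $I$ to $(z_1,-z_2,0)$ and $(z_1,0,-z_3)$. If $z_1=z_2=0$, the first word is zero, so $z_3\in U_3$. Thus $\Delta\subseteq M_3$, and $M^I\subseteq M$.
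\end{proof}

\begin{proposition}\label{prop section}
If moreover $V_a\cap V_{a'}=0$ for all $a\neq a'$, then $\C$ is isomorphic to an RS code.
\end{proposition}
\begin{proof}
For a subcode $M$, let $d(M)=\log|M_j|$, so that $\log|M|=3d(M)$. From now on, let $M$ be the sum of all the $M^I$. Name the coordinates $a,a',x,e_1,e_2,e_3$ in any order, and put
$$M'=\sum_{n=1}^3M^{\{e_n,a,x\}},\qquad M''=\sum_{n=1}^3M^{\{e_n,a',x\}}.$$
Consider four sets arranged as in Lemma \ref{lemma four}. The quotient of $\C$ by the sum of their subcodes $M^I$ is zero or isomorphic to an RS code. All $3$-sets are Cauchy for it, so that sum equals $M$. Applied to the three sets $\{e_n,a,x\}$ and $\{e_1,a',x\}$, this gives $M=M'+M''$. Applied to the three sets $\{e_n,a',a\}$ and $\{e_1,e_2,a\}$, it shows that $M$ is the sum of the $M^I$ with $a\in I$ and $x\notin I$.

We bound the order of $V_a\cap M$ by Lemma \ref{lemma defect}, using that $M^I\cap\C[I\setminus\{a\}]$ projects bijectively onto $M^I_j$ for every $j\notin I\setminus\{a\}$. The symbols of $V_a\cap M$ at $x$ fill $M_x$. Among its words vanishing at $x$, the symbols at $a'$ include $M'_{a'}$. Its words vanishing at $x$ and $a'$ include $M^{\{a,a',x\}}\cap\C[\{a',x\}]$. Hence
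$$\log|V_a\cap M|\geq d(M)+d(M')+d(M^{\{a,a',x\}}).$$
The same holds for $V_{a'}$ with $M''$ in place of $M'$. Since $V_a\cap V_{a'}=0$ and $d(M')+d(M'')\geq d(M)$, adding the two bounds gives
$$3d(M)\geq3d(M)+2d(M^{\{a,a',x\}}).$$
Thus every $3$-set is Cauchy, and Lemma \ref{lemma four} applies.
\end{proof}

\subsection{Summary and consequences}

\begin{theorem}\label{th main}
Let $\C$ be a $(g,\kappa)$ MDS code over arbitrary finite alphabets, with $\kappa\geq3$, $t\geq3$ and $\kappa+t<g$. Then
$$R_\infty(\C,t)\leq\frac{g-\kappa-t+1}{g},$$
with equality if and only if $\C$ is equivalent to an RS code as in Definition \ref{def rs}. If $\C$ is additive, for instance an MR-LRC of dimension $r\kappa$, then equality holds if and only if Item 3 of Lemma \ref{lemma global} holds.
\end{theorem}
\begin{proof}
The bound is Proposition \ref{prop bound}, and RS codes attain it by Proposition \ref{prop scheme}. If equality holds, then Corollary \ref{cor rules} applies, and by Proposition \ref{prop additive} we may assume that $\C$ is additive. For any additive $\C$ attaining the bound, (R0), (\ref{eq transfer}) and Proposition \ref{prop section} show that every section is isomorphic to an RS code. Lemma \ref{lemma global} gives both remaining claims.
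\end{proof}

\begin{corollary}
Let $\kappa\geq3$, $t\geq3$ and $\kappa+t<g$. There is a $(g,\kappa)$ MDS code with alphabets of size $\nu$ and asymptotic capacity (\ref{eq optimal}) if and only if every prime power that exactly divides $\nu$ is at least $g-1$.
\end{corollary}
\begin{proof}
Each non-zero primary component of $U$ has a simple quotient, which is a residue field of $\Lambda$. The $p_j$ give $g$ distinct points of the projective line over this field, so it has at least $g-1$ elements. Conversely, take a direct sum of RS codes over fields.
\end{proof}

\subsection{Worked example}\label{subsec example}

Let $g=7$, $\kappa=t=3$ and $U=\F^2$, where $\F$ is a finite field of characteristic $11$. Define $\C$ by $P_{ja}=(1+s_ay_j)^{-1}$, where $(s_1,s_2,s_3)=(0,1,2)$ and
$$y_4=0,\qquad y_5=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad y_6=\begin{pmatrix}2&\zeta\\0&1\end{pmatrix},\qquad y_7=\begin{pmatrix}3&0\\0&3\end{pmatrix}.$$
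The first coordinate axis of $U$ defines a subcode. This subcode and its quotient are GRS codes that do not depend on $\zeta\in\F$, so $\C$ is MDS. If $\F$ is large enough, encoding each server's two symbols with a generic local code gives an MR-LRC with $r=2$ and $k=6$. This follows from Rado's theorem \cite{rado}, since any $n$ servers hold $\min\{2n,6\}$ independent symbols.

The matrices $y_5$ and $y_6$ commute only if $\zeta=0$. By Theorem \ref{th main}, the asymptotic capacity is $2/7$ for $\zeta=0$ and is strictly smaller for every $\zeta\neq0$.

\section{The capacity of LRS-based MR-LRC databases}\label{sec lrs}

We recall the codes of \cite{universal} used in \cite{source}. Let $q>g$ be a prime power, let $\gamma$ be a primitive element of $\F_{q^r}$, and let $\beta_1,\ldots,\beta_r$ be a basis of $\F_{q^r}$ over $\F_q$. Put $a_j=\gamma^{j-1}$ and $N_n(a)=a^{(q^n-1)/(q-1)}$. For a message $(f_0,\ldots,f_{k-1})\in\F_{q^r}^k$, server $j$ stores an injective local encoding of the symbols
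\begin{equation}\label{eq lrs}
\sum_{n=0}^{k-1}f_n\,\beta_l^{q^n}N_n(a_j),\qquad l=1,\ldots,r.
\end{equation}
Write $k=r\kappa+\rho$ with $0\leq\rho<r$. The next lemma is a coordinate form of the known description of LRS codes through the centre of the skew polynomial ring (see \cite{neri}).

\begin{lemma}\label{lemma split}
This code is equivalent to $\RS_{\kappa+1}(\F_{q^r}^{\rho})\oplus\RS_\kappa(\F_{q^r}^{r-\rho})$, where $\RS_0$ is zero.
\end{lemma}
\begin{proof}
The norms $\lambda_j=N_r(a_j)\in\F_q^*$ are distinct, since $N_r(\gamma)$ has order $q-1\geq g$. For $n=rv+u$ with $0\leq u<r$, we have $\beta_l^{q^n}=\beta_l^{q^u}$ and $N_n(a_j)=\lambda_j^vN_u(a_j)$. So (\ref{eq lrs}) equals
$$\sum_{u=0}^{r-1}\beta_l^{q^u}N_u(a_j)\,\varphi_u(\lambda_j),\qquad\text{where }\varphi_u(x)=\sum_vf_{rv+u}x^v.$$
The Moore matrix $(\beta_l^{q^u})$ is invertible. Hence the content of server $j$ is in bijection with $(\varphi_u(\lambda_j))_u$. Here $\varphi_u$ is an arbitrary polynomial of degree at most $\kappa$ if $u<\rho$, and less than $\kappa$ otherwise.
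\end{proof}

\begin{theorem}\label{th lrs}
Let $\C$ be the code (\ref{eq lrs}), and let $t\geq1$ satisfy $k+rt\leq gr$. Put $k_1=\rho(\kappa+1)$ and $k_2=(r-\rho)\kappa$. Then
$$R_\infty(\C,t)=\frac{k}{g}\left(\frac{k_1}{g-\kappa-t}+\frac{k_2}{g-\kappa-t+1}\right)^{-1},$$
where the first summand is omitted if $\rho=0$.
\end{theorem}
\begin{proof}
Write $\C=\C_1\oplus\C_2$ as in Lemma \ref{lemma split}. The hypothesis gives $c\geq1$, and $c\geq2$ if $\rho>0$. Applying Proposition \ref{prop scheme} to each summand, with a common folding parameter, gives the stated rate. If $\rho=0$ or $\kappa=0$, the converse is Proposition \ref{prop bound}.

Assume $\rho,\kappa\geq1$, take logarithms to base $q^r$, and put $s=g-c$ and $h=\sum_jh_j/g$. Define, as averages over all orderings $j_1,\ldots,j_g$ of the servers,
$$\alpha_n=\operatorname{avg}H(A_{j_n}\mid A_{j_1},\ldots,A_{j_{n-1}},Q),\qquad\omega_n=\operatorname{avg}H(A_{j_n}\mid A_{j_1},\ldots,A_{j_{n-1}},W,Q).$$
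Define $\alpha'_n$ and $\omega'_n$ by conditioning further on the $\C_2$-components $X^{(2)}$ of all files. These four sequences are non-increasing and bounded by $h$, and $\omega'_n\leq\omega_n$.

For any $s$-set $S$, both summands are generated by words that vanish at $\kappa-1$ servers of $S$. So the proof of (\ref{eq blind}) gives $I(W;A_S\mid Q)=o(b)$, that is, $\alpha_n-\omega_n=o(b)$ for $n\leq s$. By the chain rule,
$$kb=\sum_{n>s}(\alpha_n-\omega_n)+o(b)\leq ch-\omega_{s+1}+o(b).$$
Appending $X^{(2)}$ to every query gives a sequence of schemes for $\C_1$, which has dimension $\kappa+1$. For it, (\ref{eq blind}) gives $\alpha'_n-\omega'_n=o(b)$ for $n\leq s+1$. Hence
$$k_1b=\sum_{n>s+1}(\alpha'_n-\omega'_n)+o(b)\leq(c-1)\alpha'_{s+1}+o(b)\leq(c-1)\omega_{s+1}+o(b).$$
Since $k=k_1+k_2$, the two inequalities give $h/b\geq k_1/(c-1)+k_2/c-o(1)$, as required.
\end{proof}

If $\rho=0$, the capacity is $(N-k-rt+r)/N$. If $\rho>0$, it is at least $(N-k-rt+\rho)/N$, and strictly larger when $\kappa\geq1$. So it exceeds (\ref{eq source}) whenever $r,k\geq2$. For the parameters $g=r=k=2$ and $t=1$ of the worked example in \cite{source}, the rate rises from $1/4$ to $1/2$.

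\section{Further considerations}\label{sec further}

\subsection{Two colluding servers}

For $t=2$, the proof of Corollary \ref{cor rules} lacks one server, and we obtain a weaker statement. A \emph{composition factor} of an additive MDS code is a quotient $M/M'$, where $M$ is a subcode and $M'$ is a maximal proper subcode of $M$. The code is \emph{completely reducible} if it is a direct sum of minimal non-zero subcodes. Every linear MDS code with symbols in a field $\F$ is completely reducible, because $\F$ is a vector space over the subfield generated by the $E_{aj}$.

\begin{theorem}\label{th two}
Let $\C$ be an additive $(g,\kappa)$ MDS code with $\kappa\geq3$ and $\kappa+2<g$. If $R_\infty(\C,2)=(g-\kappa-1)/g$, then every composition factor of $\C$ is isomorphic to an RS code. A completely reducible $\C$ has this capacity if and only if it is isomorphic to an RS code.
\end{theorem}
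\begin{proof}
Given a composition factor $M/M'$, choose a subcode $\C_0\subseteq M$ minimal among those not contained in $M'$. Then $M/M'$ is isomorphic to $\overline\C=\C_0/(\C_0\cap M')$, and every proper subcode of $\C_0$ lies in $M'$. Replace each $V_J$ by $V_J\cap\C_0$. For a section, the set $J_0=(L_0\cup F)^c$ has size $c-2$. Lemma \ref{lemma transfer} gives (\ref{eq transfer}) directly, with $V_{J_0\cup\{a\}}$ in the role of $V_a$.

Fix a $3$-set $\Theta$. For a $(\kappa-1)$-set $K$ disjoint from $\Theta$, put $V(K)=V_{(\Theta\cup K)^c}\cap\C_0[K]$. For $i\in\Theta$, the group $U_i$ of $i$th symbols of $V(K)$ does not depend on $K$. This is Lemma \ref{lemma transfer} with one step and $T_1=\Theta\setminus\{i\}$. Hence, for a $\kappa$-set $I$ disjoint from $\Theta$, the group $M(I)=\sum_{K\subset I}V(K)$ is a subcode of the restriction of $\C_0$ to $I\cup\Theta$.

Suppose that $I\cap I'=K$ has size $\kappa-1$, and let $i,j\in\Theta$ be distinct. For $a\in K$, both $M(I)_a$ and $M(I')_a$ consist of the $a$th symbols of the words $w\in\C_0[(K\setminus\{a\})\cup\{j\}]$ with $w_i\in U_i$. So $M(I)$ and $M(I')$ have the same projections at the $\kappa$ coordinates of $K\cup\{i\}$, and they are equal. Thus $M(I)$ does not depend on $I$, and it is a subcode $M_\Theta$ of $\C_0$.

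Call $\Theta$ \emph{live} if $M_\Theta\neq\C_0$. Then $M_\Theta\subseteq M'$. By Lemma \ref{lemma defect}, $F\setminus\Theta$ is then Cauchy for every section of $\overline\C$ on a set $F\supseteq\Theta$.

Some $3$-set is live. Otherwise, for $|J|=c-1$, the group $V_J$ would contain all $\C_0[K]$ with $K\cap J=\varnothing$. These generate $\C_0$, which contradicts Lemma \ref{lemma meet}. Next, write the complement of a $4$-set $D$ as $K\cup J_0$, with $|K|=\kappa-1$ and $|J_0|=c-2$. For $z\in D$, the set $D\setminus\{z\}$ fails to be live exactly when $\C_0[K]\subseteq V_{J_0\cup\{z\}}$. If this holds for two values of $z$, then $\C_0[K]\subseteq V_{J_0}$ by Lemma \ref{lemma meet}, so it holds for all four. Therefore a $4$-set with one live $3$-subset has at least three.

Consider a section of $\overline\C$ on a set containing a live $3$-set, and label it so that the latter is $\{4,5,6\}$. The $4$-sets $\{1,4,5,6\}$ and $\{2,4,5,6\}$ supply the hypotheses of Lemma \ref{lemma four}, so the section is isomorphic to an RS code. There are two live sets with two common elements. After renumbering the servers, Lemma \ref{lemma global} shows that $\overline\C$ is isomorphic to an RS code. The last claim follows because direct sums of RS codes are RS codes.
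\end{proof}

We do not know whether Theorem \ref{th main} holds for all MDS codes when $t=2$.

\subsection{The other excluded parameters}

If $t=1$ or $\kappa+t=g$, every linear MDS code attains (\ref{eq optimal}) \cite{razan}, so the characterization fails. It also fails for $\kappa=2$, for a reason that is invisible when symbols are single field elements.

\begin{proposition}
Let $g=t+3$. Every additive $(g,2)$ MDS code whose alphabets have exponent $2$ attains (\ref{eq optimal}). For $t\geq2$, some of these codes are not equivalent to RS codes.
\end{proposition}
\begin{proof}
Let $|T|=t$. On the three servers outside $T$, we may write the codewords as
$$(u,v,u+v)=(0,u,u)+(v,0,v)+(u+v,u+v,0).$$
So there are maps $\phi^T_j:\Sigma_j\to\C[\{j\}]$ with $w=\sum_{j\notin T}\phi_j^T(w_j)$ for all $w\in\C$. We use replicated secret sharing \cite{ito}, with $b=1$. Choose vectors $d^T\in\F_2^m$ uniformly, subject to their sum being the $\theta$th unit vector. Server $j$ receives the $d^T$ with $j\notin T$, and returns $\sum_{T\not\ni j}\sum_\ell d^T_\ell\phi^T_j(X_j^\ell)$. The servers in $T$ miss $d^T$, which gives privacy. The responses add up to $X^\theta$, and each lies in a group of order $\nu$. The rate is $2/g$.

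Now take the code $(v,u,u+v,u+y_4v,\ldots,u+y_gv)$, where the $y_j$ are upper triangular $2\times2$ matrices over a large field of characteristic $2$. Choose their entries in each diagonal position distinct and different from $0$ and $1$, and choose $y_4y_5\neq y_5y_4$. The code is MDS as in Subsection \ref{subsec example}, and its maps (\ref{eq normal}) do not commute. So it is not isomorphic to an RS code. It is not equivalent to one either. Indeed, on any three suitably normalized coordinates, an equivalence satisfies $f_3(u+v)=f_1(u)+f_2(v)$, which makes each $f_j$ a homomorphism plus a constant.
\end{proof}

The classification for $\kappa=2$ remains open.

\subsection{Localities smaller than the extension degree}

In \cite[Subsec.~5.1]{source}, it is suggested that the rate $(N-k-\tau+1)/N$, for $\tau$ colluding nodes, persists when the localities $r_j$ are at most the extension degree $r$. Theorem \ref{th two} shows that this needs a further hypothesis. Take $g=6$, $k=3$, $t=\tau=2$, $q\geq7$, $r\geq2$ and all $r_j=1$, with $\beta_1=1$. The code has a generator matrix with columns $(1,a_j,a_j^{q+1})$. The products of its rows are the vectors $(a_j^n)_j$ for $n\in\{0,1,2,q+1,q+2,2q+2\}$, which form an invertible Vandermonde matrix. For a GRS code of dimension $3$ they would span only five dimensions, so the code is not GRS. For a linear code over a field, Item 3 of Lemma \ref{lemma global} produces points $p_j$ over that field, and hence a GRS code. So the code is not isomorphic to any RS code, and its asymptotic capacity is strictly below the suggested value $1/3$.

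\end{document}
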